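# A Short Analysis of the Homogeneous Analytic Center Cutting Plane Method with Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Péton and Vial for the homogeneous analytic center cutting plane method with $p$ central cuts per iteration and approximate centers. The proof compares consecutive query points directly. It uses no exact center and only one inequality on self-concordant functions. The resulting bound on the number of oracle calls does not grow with $p$. We also reprove that the next approximate center, if the new localization set has an interior, is found in $O(p\log 2\omega p)$ Newton steps, where $\omega$ is a condition number of the new cuts. One may take $\omega=1$ if, in the local metric, the cuts are pairwise acute, or pairwise obtuse and linearly independent.

**keywords:** Cutting planes, approximate analytic center, multiple cuts, self-concordance

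## 1 Introduction

An analytic center cutting plane method keeps a set that contains the solutions of a convex problem. It calls an oracle near the minimizer of a barrier for this set, and shrinks the set with the cuts it receives. Two quantities govern its cost: the number of oracle calls, and the number of Newton steps between two calls.

Nesterov [2] obtained dimension-free estimates for a method of this kind. Nesterov and Vial [6] introduced the homogeneous version, which works on a cone and adds a quadratic term to the barrier. Nesterov, Péton and Vial [5] allowed approximate centers. Péton and Vial [8] then treated $p$ simultaneous cuts, using the re-entering direction of Goffin and Vial [1] and the results of [7] on augmented barriers.

The main convergence theorem of [8] is its Theorem 2.1. The only proof known to us, in Appendix B of [8], extends those of [5, 6]. It has seven lemmas, two of which are proved by reference to [5], and it uses four theorems and a corollary on self-concordant functions. Much of this work arises because the argument passes from each query point to the next through an exact center, and must convert between the local norms at three points.

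We avoid this detour. On the segment joining two consecutive query points, the $p$ new barrier terms add up to $-p\log t$ plus a constant. The centering conditions at the two ends then give a linear inequality for the length of the segment, in both local norms at once. Strong convexity converts this into an increase of the potential, and gains a factor of order $\sqrt p$ over the estimate of [8]. The surrounding plan is that of [5, 6, 8]: bound the gap through the gradient, then bound the sum of the weights by the inequality of the means.

Section 2 contains the theorem and its proof. Sections 3 and 4, which are independent of that proof, derive the Newton step bounds of [8]. Appendix A states the textbook facts we use. No result of [1, 2, 5, 6, 7, 8] is assumed. Appendix B gives two complements on the barrier parameter.

## 2 The Homogeneous Scheme and Its Convergence

### 2.1 The problem and the scheme

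Let $K$ and $X^*$ be closed convex cones in $R^n$, with $\operatorname{int}K\ne\emptyset$. We seek a nonzero point of $K\cap X^*$, under the assumptions of [8].

**Assumption 2.1** *At a query point $x_i\notin X^*$, the oracle returns unit vectors $a_{i1},\dots,a_{ip}$ such that $\langle a_{ij},x_i\rangle=0$ and the slacks*
$$s_{ij}(x)=\langle a_{ij},x_i-x\rangle=-\langle a_{ij},x\rangle$$
*are nonnegative on $X^*$.*

**Assumption 2.2** *A $\nu$-normal barrier $F$ for $K$ is given, with $\nu\ge1$ (see Appendix A).*

After $k$ calls, the localization set and the potential are
$$\mathcal F_D^k=\{x\in K: s_{ij}(x)\ge0,\ \ 0\le i<k,\ 1\le j\le p\},$$
$$F_k(x)=\tfrac12\|x\|^2+F(x)-\sum_{i,j}\log s_{ij}(x).$$
Here and below, $\sum_{i,j}$ runs over these $kp$ cuts. The function $F_k$ is self-concordant, being a sum of such functions.

Write $\|h\|_B=\langle Bh,h\rangle^{1/2}$ and fix $0\le\eta<\frac13$. Iteration $k$ of the scheme computes a point $x_k\in\operatorname{int}\mathcal F_D^k$ with
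$$\|F_k'(x_k)\|_{[F_k''(x_k)]^{-1}}\le\eta. \tag{2.1}$$
It stops if $x_k\in X^*$, and otherwise adds the $p$ cuts returned at $x_k$.

### 2.2 The convergence theorem

Progress is measured by the weighted average slack
$$\mu_k(x)=\frac1{S_k}\sum_{i,j}\lambda_{ij}s_{ij}(x),\qquad \lambda_{ij}=\frac1{s_{ij}(x_k)},\qquad S_k=\sum_{i,j}\lambda_{ij}.$$
Put $N=\nu+kp$ and
$$\sigma_1(p)=\sqrt p\;e^{-\eta(7+2\sqrt{\nu+1})},\qquad \sigma_2(p)=7p,\qquad \psi_1=\sqrt N+\eta,\qquad \psi_2=\frac{\sqrt N+2\eta}{1-\eta}.$$

**Theorem 2.1** *Under Assumptions 2.1 and 2.2, let the scheme generate $x_0,\dots,x_k$, with $k\ge1$. Then $\sigma_1(p)$ has a positive lower bound independent of $k$ and $p$, $\sigma_2(p)=O(p)$, and*
$$\sqrt{\nu+kp}\le\psi_1\le\psi_2\le\frac{1+3\eta+\eta^2}{1-\eta^2}\sqrt{\nu+kp}. \tag{2.2}$$

1. *Every $x\in K$ satisfies*
$$\mu_k(x)\le\frac{\psi_1}{k\sigma_1(p)}\exp\left[\frac{F(x_k)-F(x_0)}{kp}\right]\|x\|+\eta\,\frac{1+S_k}{S_k}\|x\|. \tag{2.3}$$

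2. *Every $x\in\mathcal F_D^k$ satisfies*
$$\mu_k(x)\le\frac{\psi_2}{k\sigma_1(p)}\exp\left[\frac{F(x_k)-F(x_0)}{kp}\right]\|x\|. \tag{2.4}$$

*Moreover, $F(x_k)-F(x_0)\le k\sqrt\nu\,\sigma_2(p)$.*

**Remark 2.1** This is Theorem 2.1 of [8] with explicit constants. There the lower bound on $\sigma_1(p)$ is called absolute, but its value [8, Remark B.1] contains the factor $e^{-\sqrt{\nu+1}}$. The word therefore means independent of $k$ and $p$, as above. Appendix B shows that dependence on $\nu$ is unavoidable when $\eta>0$.

**Remark 2.2** The constant $\sigma_1(p)$ of [8] stays bounded as $p$ grows, while ours grows like $\sqrt p$. Thus Theorem 2.1 gives $\mu_k(x)\le\varepsilon\|x\|$ on $\mathcal F_D^k$ after $e^{O(\sqrt\nu)}/\varepsilon^2$ oracle calls, for every $p$. The count in [8] has an additional factor $p$.

### 2.3 Proof of the convergence theorem

Condition (2.1) says that $|\langle F_k'(x_k),h\rangle|\le\eta\|h\|_{F_k''(x_k)}$ for all $h$. Written out, this is
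$$\Big|\langle x_k,h\rangle+\langle F'(x_k),h\rangle-\sum_{i,j}\lambda_{ij}s_{ij}(h)\Big|\le\eta\Big[\|h\|^2+\|h\|_{F''(x_k)}^2+\sum_{i,j}\lambda_{ij}^2s_{ij}(h)^2\Big]^{1/2}. \tag{2.5}$$
We use three choices of $h$: the query point, a point of $K$, and the step between two query points.

**Lemma 2.1** *For all $k\ge0$, $\ \big|\,\|x_k\|-\sqrt{\nu+kp}\,\big|\le\eta$.*

*Proof:* Take $h=x_k$ in (2.5). Since $\lambda_{ij}s_{ij}(x_k)=1$, the identities (A.2) give
$$\big|\,\|x_k\|^2-N\big|\le\eta\sqrt{\|x_k\|^2+N}\le\eta\big(\|x_k\|+\sqrt N\big).$$
Divide by $\|x_k\|+\sqrt N$. □

The next lemma is a linearized form of Lemma B.2 of [8].

**Lemma 2.2** *For $x\in K$, let $q=-\langle F'(x_k),x\rangle$ and $T=\sum_{i,j}\lambda_{ij}|s_{ij}(x)|$. Then $q\ge0$ and*
$$S_k\mu_k(x)+(1-\eta)q\le(\sqrt N+2\eta)\|x\|+\eta T.$$

*Proof:* By (A.3), $\|x\|_{F''(x_k)}\le q$. Hence (2.5) with $h=x$ gives
$$S_k\mu_k(x)+q-\langle x_k,x\rangle\le\eta(\|x\|+q+T).$$
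By Lemma 2.1, $\langle x_k,x\rangle\le(\sqrt N+\eta)\|x\|$. □

**Lemma 2.3** *Consecutive query points satisfy*
$$F(x_{i+1})-F(x_i)\le7p\sqrt\nu, \tag{2.6}$$
$$F_{i+1}(x_{i+1})-F_i(x_i)\ge\frac p2-\frac p2\log p-7\eta p. \tag{2.7}$$

*Proof:* Let $h=x_{i+1}-x_i$, $\varphi(t)=F_i(x_i+th)$ and $r=\max\{\varphi''(0),\varphi''(1)\}^{1/2}$. The new slacks are linear, zero at $x_i$ and positive at $x_{i+1}$. Therefore
$$F_{i+1}(x_i+th)=\varphi(t)-p\log t-\sum_{j=1}^p\log s_{ij}(h),\qquad 0<t\le1. \tag{2.8}$$
The centering conditions at $x_i$ and $x_{i+1}$, in the direction $h$, now give
$$-\varphi'(0)\le\eta r,\qquad \varphi'(1)-p\le\eta\sqrt{\varphi''(1)+p}\le\eta(r+p).$$
Add them, and apply (A.1) from the endpoint at which $\varphi''$ is larger:
$$r-1\le\varphi'(1)-\varphi'(0)\le(1+\eta)p+2\eta r.$$
Since $\eta<\frac13$, we get $r\le4p+3\le7p$.

Convexity, (A.2) and the Cauchy–Schwarz inequality give (2.6):
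$$F(x_{i+1})-F(x_i)\le\langle F'(x_{i+1}),h\rangle=-\langle F''(x_{i+1})x_{i+1},h\rangle\le\sqrt\nu\,r.$$

Finally, $\varphi''\ge\|h\|^2$, so $\varphi(1)\ge\varphi(0)-\eta r+\frac12\|h\|^2$. As $s_{ij}(h)\le\|h\|$, equation (2.8) at $t=1$ yields
$$F_{i+1}(x_{i+1})-F_i(x_i)\ge\tfrac12\|h\|^2-p\log\|h\|-7\eta p.$$
The right-hand side is smallest at $\|h\|=\sqrt p$, which proves (2.7). □

*Proof of Theorem 2.1:* Summing (2.6) gives the bound on $F(x_k)-F(x_0)$. By the definition of $F_k$,
$$\sum_{i,j}\log\lambda_{ij}=\big[F_k(x_k)-F_0(x_0)\big]-\tfrac12\big[\|x_k\|^2-\|x_0\|^2\big]-\big[F(x_k)-F(x_0)\big].$$
By (2.7), the first bracket is at least $kp(\frac12-\frac12\log p-7\eta)$. By Lemma 2.1, the second is at most $(\sqrt N+\eta)^2-(\sqrt\nu-\eta)^2\le kp+4\eta\sqrt N$. The inequality of the arithmetic and geometric means then gives
$$S_k\ge kp\exp\Big[\frac1{kp}\sum_{i,j}\log\lambda_{ij}\Big]\ge k\sqrt p\,\exp\Big[-7\eta-\frac{2\eta\sqrt N}{kp}-\frac{F(x_k)-F(x_0)}{kp}\Big]. \tag{2.9}$$
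Since $\sqrt N/(kp)\le\sqrt{\nu+1}$, it follows that
$$\frac1{S_k}\le\frac1{k\sigma_1(p)}\exp\Big[\frac{F(x_k)-F(x_0)}{kp}\Big].$$

In Lemma 2.2 we have $T\le S_k\|x\|$ for $x\in K$, and $T=S_k\mu_k(x)$ for $x\in\mathcal F_D^k$. Dropping the term in $q$, we obtain respectively
$$\mu_k(x)\le\frac{\psi_1+\eta(1+S_k)}{S_k}\|x\|\qquad\text{and}\qquad\mu_k(x)\le\frac{\psi_2}{S_k}\|x\|.$$
This proves (2.3) and (2.4).

In (2.2), only the last inequality needs checking. Since $N\ge2$, we have $\sqrt N+2\eta\le(1+\frac32\eta)\sqrt N$, and $(1+\frac32\eta)(1+\eta)\le1+3\eta+\eta^2$. □

## 3 The re-entering direction

The point $x_k$ lies on the new cuts, so Newton's method for $F_{k+1}$ needs another starting point. We assume that $\mathcal F_D^{k+1}$ has an interior, since otherwise no next center exists. Put
$$H=F_k''(x_k),\qquad A=(a_{k1},\dots,a_{kp}),\qquad V=A^TH^{-1}A,\qquad \rho(t)=t-\log(1+t).$$
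Fix $0<\theta<1$. As in [1, 8], the direction is $d=-H^{-1}A\beta$, and its vector of new slacks is $\gamma=-A^Td$. The only properties we need are
$$\beta>0,\qquad \gamma=V\beta,\qquad 1-\theta\le p\beta_j\gamma_j\le1\quad(j=1,\dots,p). \tag{3.1}$$

### 3.1 Complexity of finding the direction

Choose a vector $b>0$ and numbers $\gamma_l,\gamma_u>0$ such that
$$\gamma_l\sum_j(\beta_j/b_j)^2\le\langle V\beta,\beta\rangle\le\gamma_u\Big(\sum_j\beta_j/b_j\Big)^2\qquad\text{for all }\beta\ge0. \tag{3.2}$$
These are the characteristics used in [7, 8]. We set $\omega=\gamma_u/\gamma_l\ge1$. They exist for every $b$, by compactness: some $h$ has $A^Th<0$, so $A\beta\ne0$ for every nonzero $\beta\ge0$.

The auxiliary function of [1] is
$$G(\beta)=\frac p2\langle V\beta,\beta\rangle-\sum_j\log\beta_j.$$
Start from $\beta^0=b/(p\sqrt{\gamma_u})$. (This is the starting point of [8, Theorem 3.2] divided by $\sqrt p$.) Take damped Newton steps on $G$ while the Newton decrement exceeds $\sqrt\theta$, and then one full step.

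**Lemma 3.1** *This procedure yields a pair satisfying (3.1) in at most $1+\dfrac{p\log(\omega p)}{2\rho(\sqrt\theta)}$ steps.*

*Proof:* Let $c=\frac p2-\sum_j\log b_j$. The upper bound in (3.2) gives $G(\beta^0)\le c+\frac p2\log(p^2\gamma_u)$. Using the lower bound and minimizing in each coordinate gives $G\ge c+\frac p2\log(p\gamma_l)$. The difference is $\frac p2\log(\omega p)$, and each damped step gains at least $\rho(\sqrt\theta)$.

Write the full step as $\beta_j^+=\beta_j(1+u_j)$. Since $G''(\beta)=pV+\operatorname{diag}(\beta_j^{-2})$, we have $\sum_ju_j^2\le\theta$, so $\beta^+>0$. Newton's equation reads $p(V\beta^+)_j=(1-u_j)/\beta_j$. This gives the familiar identity $p\beta_j^+(V\beta^+)_j=1-u_j^2$, and hence (3.1). □

**Lemma 3.2** *A pair satisfying (3.1) is obtained within the bound of Lemma 3.1, with $\omega=1$, in each of the following cases:*

*i) (acute angles) all entries of $V$ are nonnegative;*

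*ii) (obtuse angles) $V$ is nonsingular and its off-diagonal entries are nonpositive.*

*Proof:* In case i), $0\le V_{ij}\le\sqrt{V_{ii}V_{jj}}$. Thus (3.2) holds with $b_j=V_{jj}^{-1/2}$ and $\gamma_l=\gamma_u=1$.

In case ii) we pass to $V^{-1}$, as in [8]. Its entries are nonnegative, by the classical argument for Stieltjes matrices. Indeed, let $Vz\ge0$ and split $z=z^+-z^-$ into positive and negative parts. Then $0\le\langle Vz,z^-\rangle\le-\langle Vz^-,z^-\rangle$, so $z^-=0$. Now apply case i) to $V^{-1}$, call the output $\gamma$, and set $\beta=V^{-1}\gamma$. □

### 3.2 The step along the direction

The vector $\beta$ itself certifies a lower bound on $F_{k+1}$. We therefore need neither the optimal direction nor the location of the next center.

**Lemma 3.3** *Assume (3.1) and let $0<\alpha<1$. Then $x_k+\alpha d\in\operatorname{int}\mathcal F_D^{k+1}$ and*
$$F_{k+1}(x_k+\alpha d)-\inf F_{k+1}\le\Delta(\alpha):=\eta\alpha+\rho(-\alpha)-p\log\big(\alpha(1-\theta)\big)+M,$$
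*where $M=\max_{r>0}\{p\log r+\eta r-\rho(r)\}\le(p+1)\log(p+1)$.*

*Proof:* We have $\|d\|_H^2=\langle\beta,\gamma\rangle\le1$, and the new slacks at $x_k+\alpha d$ are $\alpha\gamma_j>0$. By (A.5) and (2.1), this point is interior and
$$F_{k+1}(x_k+\alpha d)\le F_k(x_k)+\eta\alpha+\rho(-\alpha)-\sum_j\log(\alpha\gamma_j).$$

Let $x\in\operatorname{int}\mathcal F_D^{k+1}$ and $r=\|x-x_k\|_H$. Then $\sum_j\beta_js_{kj}(x)=\langle Hd,x-x_k\rangle\le r$. The inequality of the means gives $\prod_j\big(p\beta_js_{kj}(x)\big)\le r^p$. With (A.4) and (2.1), we obtain
$$F_{k+1}(x)\ge F_k(x_k)-\eta r+\rho(r)-p\log r+\sum_j\log(p\beta_j).$$
Subtract the two estimates and use $p\beta_j\gamma_j\ge1-\theta$.

Finally, the expression defining $M$ is at most $(p+1)\log(1+r)-\frac23r$. The maximum of the latter is $(p+1)\big[\log(p+1)+\log\frac32-1\big]+\frac23\le(p+1)\log(p+1)$. □

## 4 Computation of the next approximate center

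Apply Newton's method to $F_{k+1}$ from $x_k+\alpha d$. Use damped steps while the decrement $\delta$ is at least $\frac13$, and then full steps until $\delta\le\eta$.

**Theorem 4.1** *Let $0<\eta<\frac13$ and $0<\alpha,\theta<1$, and assume that $\mathcal F_D^{k+1}$ has an interior. Given a pair satisfying (3.1), the method stops after at most*
$$K_1=\left\lceil\frac{\Delta(\alpha)}{\frac13-\log\frac43}\right\rceil\ \text{damped steps and}\quad K_2=\left\lceil\log_2\frac{\log\frac4{9\eta}}{\log\frac43}\right\rceil\ \text{full steps}.$$
*For fixed $\eta,\alpha,\theta$, the total number of Newton steps, including those that produce the pair, is $O(p\log2\omega p)$. In the two cases of Lemma 3.2 it is $O(p\log2p)$.*

*Proof:* This is the usual two-phase count. Each damped step gains at least $\rho(\frac13)$, so Lemma 3.3 gives $K_1$. Once $\delta<\frac13$, (A.6) gives $\frac94\delta^+\le(\frac94\delta)^2$. After $l$ full steps, $\frac94\delta\le(\frac34)^{2^l}$, which gives $K_2$. The totals follow from Lemmas 3.1 and 3.2, since $\Delta(\alpha)=O(p\log2p)$. □

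**Remark 4.1** This contains Theorem 4.1 of [8] with its explicit constants. The starting point there is $x_k+\alpha d/\sqrt{1+\theta}$. The maximum $M$ is attained at the positive root of $r^2/(1+r)=p+\eta r$, called $\sigma_4$ in [8]. Hence
$$\Delta\Big(\frac{\alpha}{\sqrt{1+\theta}}\Big)\le\eta\alpha+\rho(-\alpha)-p\log\alpha+p\log\frac{\sqrt{1+\theta}}{1-\theta}+p\log\sigma_4+\eta\sigma_4-\rho(\sigma_4).$$
The bound in [8] is larger: it adds $\theta p/2$ and has $\rho(\sigma_3)$, with $0<\sigma_3<\sigma_4$, in place of $\rho(\sigma_4)$. We read the expression $O(p+\log(p+1))$ in Corollary 4.1 of [8] as a misprint for $O(p\log(p+1))$, the order given by that paper's Theorem 4.1 and its conclusion.

## 5 Conclusion

The convergence theorem for the homogeneous scheme with multiple central cuts follows from the centering condition, tested in three directions. A single estimate on the segment between consecutive query points replaces all comparisons with exact centers. Keeping the quadratic term in that estimate removes the factor $p$ from the number of oracle calls.

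The cost of restoring centrality is controlled by the complementarity condition (3.1) alone. Both arguments use the fact that the cuts pass through the query point, and we make no claim about deep cuts.

## A Standard Properties of Self-Concordant Functions

A convex $C^3$ function $f$ on an open convex set is *self-concordant* if it tends to $+\infty$ at the boundary and its restriction $\varphi$ to any line satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$. A *$\nu$-normal barrier* for $K$ is a self-concordant function $F$ on $\operatorname{int}K$ with $F(\tau x)=F(x)-\nu\log\tau$ for all $\tau>0$. The facts below are classical [3, 4]. Throughout, $x\in\operatorname{dom}f$ and $t=\|h\|_{f''(x)}$.

**Facts used for Theorem 2.1**

If $x+h\in\operatorname{dom}f$, then [3, Theorem 4.1.7]
$$\langle f'(x+h)-f'(x),h\rangle\ge\frac{t^2}{1+t}\ge t-1. \tag{A.1}$$
Indeed, for $\varphi(s)=f(x+sh)$ and $t>0$, the function $(\varphi'')^{-1/2}$ is 1-Lipschitz. Thus $\varphi''(s)\ge t^2/(1+st)^2$, and one integrates over $[0,1]$.

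Differentiating the homogeneity relation gives $F'(\tau x)=F'(x)/\tau$ and
$$\langle F'(x),x\rangle=-\nu,\qquad F''(x)x=-F'(x),\qquad\|x\|_{F''(x)}^2=\nu. \tag{A.2}$$

These facts imply
$$\|h\|_{F''(x)}\le-\langle F'(x),h\rangle\qquad\text{for all }h\in K. \tag{A.3}$$
For $h\in\operatorname{int}K$, apply (A.1) to $F$ and $\tau h$, divide by $\tau$, and let $\tau\to\infty$. The term $F'(x+\tau h)=F'(h+x/\tau)/\tau$ tends to $0$, which gives (A.3). Continuity extends it to $K$.

**Facts used only in Sections 3 and 4**

Recall that $\rho(t)=t-\log(1+t)$. If $x+h\in\operatorname{dom}f$, then [3, Theorem 4.1.7]
$$f(x+h)\ge f(x)+\langle f'(x),h\rangle+\rho(t). \tag{A.4}$$
If $t<1$, then $x+h\in\operatorname{dom}f$ and [3, Theorems 4.1.5 and 4.1.8]
$$f(x+h)\le f(x)+\langle f'(x),h\rangle+\rho(-t). \tag{A.5}$$

Suppose $f''$ is positive definite. The Newton direction is $d_N=-f''(x)^{-1}f'(x)$, and the decrement is $\delta=\|d_N\|_{f''(x)}$. The damped step $x+d_N/(1+\delta)$ stays in the domain and decreases $f$ by at least $\rho(\delta)$ [3, Theorem 4.1.12]. If $\delta<1$, the full step $x+d_N$ stays in the domain, and the new decrement satisfies [3, Theorem 4.1.14]
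$$\delta^+\le\Big(\frac\delta{1-\delta}\Big)^2. \tag{A.6}$$

## B Dependence on the Barrier Parameter

The proofs above do not use this appendix. We first justify Remark 2.1.

**Proposition B.1** *Fix $0<\eta<\frac13$. No $\sigma_1(1)>0$ independent of $\nu$ makes (2.4) valid for all instances, with $\psi_2$ subject to (2.2).*

*Proof:* Take $K=R^n_+$ with $n\ge2$ and the standard logarithmic barrier, so that $\nu=n$. Let $X^*$ be the ray through the first unit vector $e_1$, and let $k=p=1$.

Put $x_0=t(1,\dots,1)$ with $t=(1-\eta/\sqrt n)^{1/2}$. Its decrement is $\sqrt n\,(1-t^2)/\sqrt{1+t^2}\le\eta$, and $F(x_0)\ge\eta\sqrt n/2$. Take the cut $a_{01}=(e_2-e_1)/\sqrt2$ and let $x_1$ minimize $F_1$. The first two coordinates of $x_1$ do not depend on $n$, and the others equal 1. So $F(x_1)$ does not depend on $n$.

Since $e_1\in\mathcal F_D^1$ and $\mu_1(e_1)=1/\sqrt2$, inequality (2.4) forces $\sigma_1(1)=O(\sqrt n\,e^{-\eta\sqrt n/2})$. This tends to $0$ as $n\to\infty$. □

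Once enough cuts have been added, the dependence on $\nu$ disappears.

**Proposition B.2** *In the setting of Theorem 2.1, suppose $kp\ge\nu(1+\log\nu)$. Then $\mu_k(x)\le4e^6\|x\|/\sqrt k$ for all $x\in\mathcal F_D^k$.*

*Proof:* Write $kp=u\nu$, so that $u\ge1+\log\nu$ and $N\le2kp$. We know that $\mu_k(x)\le\psi_2\|x\|/S_k$, and (2.2) gives $\psi_2\le4\sqrt{kp}$. It suffices to show $S_k\ge e^{-6}k\sqrt p$, so we may assume $S_k\le kp$.

Apply Lemma 2.2 at $x_0$, where $-S_k\mu_k(x_0)\le T\le S_k\|x_0\|$ and $\|x_0\|\le\frac43\sqrt\nu$. This gives
$$q=-\langle F'(x_k),x_0\rangle\le\tfrac32\big(\sqrt N+\tfrac23+\tfrac43S_k\big)\|x_0\|\le7kp\sqrt\nu.$$
For $\tau=1/(7u\sqrt\nu)$ we have $\tau q\le\nu$. By convexity and (A.2),
$$F(x_0)-\nu\log\tau=F(\tau x_0)\ge F(x_k)-\tau q+\nu\ge F(x_k).$$
Hence
$$\frac{F(x_k)-F(x_0)}{kp}\le\frac{\log(7u\sqrt\nu)}u\le\frac{2+\frac32(u-1)}u\le2.$$
Also $7\eta+2\eta\sqrt N/(kp)\le(7+2\sqrt2)/3<4$. The claim now follows from (2.9). □

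Thus $O\big(\varepsilon^{-2}+\nu(1+\log\nu)/p\big)$ oracle calls suffice to reach $\mu_k(x)\le\varepsilon\|x\|$ on $\mathcal F_D^k$, for $0<\varepsilon\le1$.
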